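\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{Hard Per-Packet Deadlines Near Capacity in Wireless Networks using Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information accumulation lets a weak link deliver a packet over many slots. Yang, Liu and Draper showed how to stabilize networks of such links and bounded the average total backlog. In this paper we bound the delay of every packet. We consider static link rates, an arbitrary family of activation patterns on $N$ nodes, and sessions with known rates and routes that leave each transmitter a spare fraction $\epsilon$ of the slots. We construct a deterministic centralized policy that delivers each packet of an evenly paced session of rate $\lambda$ within $1/\lambda+O((D+h\ln(1/\epsilon)+\ln N)/\epsilon)$ slots. Here $D$ and $h$ bound the transmission time and the hop count of the session's own routes, and the implied constant is absolute. In the worst case, no policy in this model improves the coefficient of $1/\lambda$, of $D$ or of $\ln N$ by more than a constant factor. Whether the factor $\ln(1/\epsilon)$ is needed remains open. In planar networks with bounded density and with links and pairwise conflicts of bounded range, the dependence on $N$ disappears. Without interference the bound is $1/\lambda+O(D/\epsilon)$. The policy first uses vector balancing to compute a timetable for a virtual system without interference. It then follows that timetable with a max-weight rule whose lag is paid once per packet rather than once per hop.
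\end{abstract}

\begin{IEEEkeywords}
Mutual information accumulation, max-weight scheduling, worst-case delay, vector balancing.
\end{IEEEkeywords}

\section{Introduction}

A receiver that keeps what it could not decode can use links that are too weak to carry a packet in one slot. With rateless codes, a link of rate $r<1$ delivers a packet after $\lceil 1/r\rceil$ transmissions, which need not be consecutive. This technique, mutual information accumulation (MIA), enlarges the capacity region of a network. It also makes each node serve traffic on very different time scales, since one packet may need a single slot and the next a thousand.

References \cite{Draper,Urgaonkar} study how to route one packet quickly with MIA. Yang, Liu and Draper \cite{YLD} consider packet streams under general activation constraints. They characterize the capacity region when each decoding uses a single transmitter, and they give two backpressure algorithms that attain it. Reference \cite{Feng} develops related algorithms for fading channels. Delay motivates much of \cite{YLD}: its second algorithm avoids the long epochs of the first, and its enhanced algorithm biases each link by $1/r$ to reflect the time needed to cross it. The guarantees, however, concern only the average backlog of the whole network, and they grow with the numbers of nodes and commodities.

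In this paper we ask whether a network can run close to capacity while every packet arrives within a time proportional to the sum of the values $1/r$ along its own route.

For wired networks with identical links the answer is known. Leighton, Maggs and Rao \cite{LMR} schedule a batch of packets in time proportional to congestion plus path length. Reference \cite{Andrews} gives a session of rate $\lambda$ with $h$ hops a delay of $O(1/\lambda+h)$ at any fixed load below one, whereas the bound for fair queueing is of order $h/\lambda$ \cite{PG}. Unequal transmission times lead to job shop scheduling, where the batch bound of \cite{FS} retains a doubly logarithmic factor even with preemption.

Less is known under interference. References \cite{JS,HLW} obtain mean delay proportional to the hop count, but give up a constant fraction of the capacity region. Reference \cite{JM} studies the feasibility of hard deadlines under hop-based interference. The closest work we know is that of Jayachandran and Andrews \cite{JA}, which combines wireless link scheduling with coordinated deadlines. In their end-to-end bound, each hop contributes a term proportional to the number of links in the network.

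We make three contributions. They concern static link rates and sessions with known rates and routes that leave each transmitter a spare fraction $\epsilon$ of the slots.
\begin{itemize}
\item Under any activation constraints, we guarantee each evenly paced session the deadline $1/\lambda+O((D+h\ln(1/\epsilon)+\ln N)/\epsilon)$, where $D$ is the transmission time of its longest route. Links outside the session's routes may be arbitrarily weak. The routes may accumulate information from several transmitters.
\item We show that the same policy replaces $N$ by a weighted count of nearby nodes. For local interference and polynomial neighborhood growth, the deadline is therefore independent of the network size. Without interference, we remove both logarithms.
\item We prove that the coefficients of $1/\lambda$, $D$ and $\ln N$ are optimal in the worst case, up to constant factors.
\end{itemize}

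Our methods build on several earlier ideas. Refining delays from coarse to fine scales originates in \cite{LMR}; see also \cite{FS,Rothvoss}. A recent flow shop algorithm \cite{Flow} cuts jobs into blocks and reserves gaps at every scale, much as we do. We choose the delays using the solution of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}. Max-weight scheduling is due to \cite{TE}, and exponential weights appear in \cite{SS}. Emulation of a virtual network is used in \cite{JS,SWZ}, and polynomial growth is used to control mean delay in \cite{Jung}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the guarantees and the lower bounds. Section~\ref{sec:time} presents the timetable and Section~\ref{sec:track} the algorithm that follows it. Section~\ref{sec:disc} treats varying link rates and implementation, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

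\section{System Model}\label{sec:model}

\subsection{The Network}
We use the physical model of \cite{YLD}. There are $N$ nodes, and slot $t\in\{0,1,\ldots\}$ is the interval $[t,t+1)$. Link $(i,j)$ has a fixed rate $r_{ij}\in[0,1]$. The {\it activation patterns} form a family $\Sc$ of node sets that is closed under taking subsets. The network is {\it interference-free} if $\Sc$ contains every set.

In each slot a policy selects a pattern. Each node in the pattern may transmit one packet that it holds in full. When $i$ transmits a packet, node $j$ gains $r_{ij}$ units of information about it, and $j$ decodes once it has one unit. Packets are not coded together, and buffers are unlimited. A policy is {\it single-parent} if each decoding uses information from only one transmitter. This is Assumption A3 of \cite{YLD}, and we do not impose it unless we say so.

\subsection{Routes and Slack}
A {\it route} $P$ is a list of {\it hops} $(i_1,p_1),\ldots,(i_h,p_h)$ with distinct nodes $i_a$ and positive integers $p_a$. Node $i_1$ is the source. Writing $i_{h+1}$ for the destination, we require
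\begin{align}\label{eq:route}
\sum_{a\le b}p_a\,r_{i_a i_{b+1}}\ge 1,\qquad b=1,\ldots,h.
\end{align}
Thus the packet is delivered if the nodes transmit it in turn, node $i_a$ for $p_a$ slots. An ordinary {\it path} is the case $p_a=\lceil 1/r_{i_ai_{a+1}}\rceil$. We call $p_a$ the {\it work} of the hop and $D(P)=\sum_a p_a$ the {\it transmission time} of the route. Let $p_i(P)$ be the work of $P$ at node $i$, which is zero if $i$ does not transmit on $P$.

There are finitely many sessions. Session $k$ has a source, a destination, a rate $\lambda_k>0$ and a probability distribution $\xi_k$ on finitely many routes. Let $D_k$ and $h_k$ be the largest transmission time and the largest hop count in the support of $\xi_k$. The load of node $i$ is
\begin{align}
\rho_i=\sum_k\lambda_k\sum_P\xi_k(P)\,p_i(P).
\end{align}
The sessions have {\it slack} $\epsilon$ if some distribution $\pi$ on $\Sc$ satisfies
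\begin{align}\label{eq:slack}
\sum_{s\ni i}\pi_s\ge\rho_i+\epsilon\quad\text{whenever }\rho_i>0.
\end{align}

\subsection{Latency}
Packet $n=0,1,\ldots$ of session $k$ is released at time $n/\lambda_k$ and may be sent from slot $\lceil n/\lambda_k\rceil$ on. A policy gives session $k$ {\it latency} $L_k$ if every packet $n$ is decoded at the destination by time $n/\lambda_k+L_k$.

Other arrival processes reduce to this one. At time $n/\lambda_k$ the source releases its oldest waiting packet, or a dummy packet if it has none. If every closed interval of length $t$ contains at most $B+\lambda_kt$ arrivals, a packet waits at most $B/\lambda_k$ for its release. Its total delay is then at most $B/\lambda_k+L_k$. For bounded i.i.d.\ arrivals with mean below $\lambda_k$, the source queue is stable and the network adds at most $L_k$ to each packet's wait.

\section{Latency with Mutual Information Accumulation}\label{sec:main}

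We first record that describing traffic by routes loses no throughput.

\begin{Lemma}\label{lem:cap}
If some policy delivers the packets of each session $k$ at long-run rate $\lambda_k$, then there are route distributions with slack $0$. If the policy is single-parent and has latencies $L_k$, the routes can be taken to be paths with $D_k\le L_k$.
\end{Lemma}

The proof is in Appendix~\ref{apx:cap}. Suppose that $\chi$ patterns cover all loaded nodes. Mixing them into $\pi$ shows that the rates $(1-\delta)\lambda_k$ have slack $\delta/\chi$. Positive slack is therefore available arbitrarily close to every achievable rate vector.

To express locality, call an undirected graph $H$ on the nodes an {\it interaction graph} if it has two properties:
\begin{itemize}
\item[H1.] The union of two disjoint patterns with no edge between them is a pattern.
\item[H2.] Consecutive transmitters of each route in use are adjacent.
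\end{itemize}
The complete graph always qualifies. If the patterns are the independent sets of a conflict graph, that graph qualifies once the edges in H2 are added. Fix any interaction graph, and define
\begin{align}
N_\epsilon=\max_v\sum_i(1-\epsilon/16)^{\dist(v,i)}\le N .
\end{align}
Throughout the paper, $C$ denotes an absolute constant.

\begin{Theorem}\label{thm:main}
If the sessions have slack $\epsilon>0$, there is a deterministic policy that gives every session $k$ latency
\begin{align}\label{eq:main}
L_k\le\frac1{\lambda_k}+\frac C\epsilon\Big(D_k+h_k\ln\frac1\epsilon+\ln N_\epsilon\Big).
\end{align}
The policy uses only the given routes, and it does not need to know $\pi$ or $H$.
\end{Theorem}

\begin{Corollary}\label{cor:geo}
Suppose that each ball of radius $r\ge0$ in $H$ has at most $V(r+1)^d$ nodes, where $d$ is a positive integer. Then (\ref{eq:main}) holds with $\ln V+d\ln(16d/\epsilon)$ in place of $\ln N_\epsilon$.
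\end{Corollary}
\begin{Proof}
Let $\sigma=1-\epsilon/16$, and let $\Bc_r$ be the ball of radius $r$ around $v$. Since $(r+1)^d\le(r+1)\cdots(r+d)$,
\[
\sum_i\sigma^{\dist(v,i)}=(1-\sigma)\sum_{r\ge0}\sigma^r|\Bc_r|\le\frac{V\,d!}{(1-\sigma)^d}.
\]
The claim follows by taking logarithms.
\end{Proof}

For example, place boundedly many nodes in each unit square of the plane, and let links and pairwise conflicts have bounded range. For routing along paths, the corollary applies with $d=2$ and constant $V$. The deadlines are then independent of $N$.

Without interference we obtain a sharper bound, which uses the spare capacity of each node separately.

\begin{Theorem}\label{thm:free}
If the network is interference-free and all $\rho_i<1$, there is a deterministic policy that gives every session $k$ latency
\begin{align}\label{eq:free}
L_k\le\frac1{\lambda_k}+C\max_{P:\,\xi_k(P)>0}\ \sum_i\frac{p_i(P)}{1-\rho_i}.
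\end{align}
\end{Theorem}

The sum in (\ref{eq:free}) is the classical mean delay of route $P$ in a processor-sharing network with Poisson arrivals \cite{Kelly}. For paced traffic, Theorem~\ref{thm:free} turns this mean into a deadline for every packet, at the cost of a constant factor and the term $1/\lambda_k$.

The next result applies to all policies in the model, including those that keep several copies of a packet or plan the entire future.

\begin{Theorem}\label{thm:lower}
Fix $0<\epsilon\le1/8$. Let $\alpha,\beta,\gamma,\zeta\ge0$ be such that every instance with slack $\epsilon$ admits a policy with
\begin{align}\label{eq:lower}
L_k\le\frac\alpha{\lambda_k}+\beta D_k+\gamma\ln N+\zeta h_k\quad\text{for all }k.
\end{align}
Then $\alpha\ge1-\epsilon$, $\beta\ge1/(4\epsilon)$ and $\gamma\ge1/(36\epsilon)$. The first two bounds already follow from interference-free instances.
\end{Theorem}

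The proof is in Appendix~\ref{apx:lower}. The only unmatched term in (\ref{eq:main}) is $h_k\ln(1/\epsilon)$. Since $h_k\le D_k$, it costs at most a factor of order $\ln(1/\epsilon)$. It is absorbed by $D_k$ when the links are weak enough that $D_k/h_k\ge\ln(1/\epsilon)$.

\section{Timetable for the Virtual System}\label{sec:time}

In the virtual system each node is a separate server, and the activation constraints are ignored. We give each hop of each packet a {\it window}, a half-open interval with integer endpoints in which its work must be done.

\begin{Theorem}\label{thm:time}
Let $G\ge0$, and let $\epsilon_i\in(0,1]$ be given for each node $i$. Let $T_k$ be the maximum of $\sum_ip_i(P)/\epsilon_i$ over the support of $\xi_k$. Each packet $n$ of each session $k$ can be assigned a route in that support, and a window for each hop, so that:
\begin{itemize}
\item[(a)] The first window starts no earlier than $n/\lambda_k$. Each further window starts at least $G$ after the preceding one ends. The last ends by $(n+1)/\lambda_k+CT_k+Gh_k$.
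\item[(b)] For each node $i$ and each interval $I$ with integer endpoints, the hops at $i$ with windows inside $I$ have total work at most $(\rho_i+\epsilon_i/4)|I|$.
\item[(c)] The length of the window of a hop $(i,p)$ depends only on $i$ and $p$, and it is at least $4/\epsilon_i$.
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{apx:time}. It starts by spreading every hop uniformly over a long interval, which makes the load perfectly smooth. It then halves these intervals repeatedly. Consecutive hops of a packet are grouped into segments that move together, and vector balancing decides which half each segment keeps. A hop stops moving when its interval has length of order $p/\epsilon_i$. The segments are sized so that both the load errors and the waiting between segments sum geometrically over the scales.

Windows are converted into transmissions by the earliest-deadline-first (EDF) rule. A node has a discrete set of {\it service instants} in $[0,\infty)$, each worth one unit of work. Among the unfinished hops whose windows have started, an instant goes to the one whose window ends first. Ties are broken in a fixed order. The following fact is classical \cite{Horn}.

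\begin{Lemma}\label{lem:edf}
Suppose that each half-open interval $I\subseteq[0,\infty)$ with integer endpoints contains at least as many instants as the total work of the hops with windows inside $I$. Then EDF completes every hop within its window.
\end{Lemma}
\begin{Proof}
Otherwise, let $t_1$ be the earliest end of a window whose hop is unfinished. Let $t_0$ be the last instant before $t_1$ that is unused or serves a window ending after $t_1$. Put $t_0=-1$ if there is none. The unfinished hop and all hops served in $(t_0,t_1)$ have windows inside $I=[\lfloor t_0\rfloor+1,t_1)$. Their work exceeds the number of instants in $I$, a contradiction.
\end{Proof}

To prove Theorem~\ref{thm:free}, apply Theorem~\ref{thm:time} with $\epsilon_i=1-\rho_i$ and $G=0$. Take the nonnegative integers as service instants, and transmit in the slot that starts at each assigned instant. By (b), Lemma~\ref{lem:edf} applies. By (a), the hops of each packet occur in order and finish within the bound (\ref{eq:free}).

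This step relies on accumulation. EDF may interrupt a long transmission many times to serve short ones, and the receiver loses nothing.

\section{Max-Weight Tracking Algorithm}\label{sec:track}

Under interference the timetable cannot be executed as written. Allowing for the largest possible scheduling lag at every hop would multiply that lag by the hop count. We instead leave a small gap between hops and let delays propagate.

\subsection{The Virtual Clocks}
Assume slack $\epsilon>0$, and set
\begin{align}\label{eq:par}
\theta=\frac\epsilon4,\qquad b_i=\rho_i+\frac\epsilon2,\qquad G=\frac1\theta\ln\frac8{\theta^2}.
\end{align}
Apply Theorem~\ref{thm:time} with all $\epsilon_i=\epsilon$. Give each loaded node $i$ the service instants $0,1/b_i,2/b_i,\ldots$. An interval $I$ that contains a window has length at least $4/\epsilon$. It therefore contains at least $b_i|I|-1\ge(\rho_i+\epsilon/4)|I|$ instants, and Lemma~\ref{lem:edf} applies.

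Each node now has a list of {\it units}. A unit is a one-slot transmission of a specified packet, and its {\it due time} is the instant assigned to it. Due times at node $i$ are at least $1/b_i\ge1$ apart. In the real network, each node sends its units in this order. Its {\it clock} $x_i(t)$ is the due time of its first unsent unit at the start of slot $t$, or $\infty$ if there is none.

\subsection{The Algorithm}
The following steps are performed in every slot $t$.
\begin{itemize}
\item[1)] \textbf{Classify the nodes.} Node $i$ is {\it early} if $x_i(t)>t$. Otherwise, consider the packet of its first unsent unit. The node is {\it blocked} if that packet has an unfinished preceding hop, and {\it ready} if it does not.
\item[2)] \textbf{Compute the weights.} Let
\[
w_i(t)=e^{\theta(t-x_i(t))},\qquad\eta_i=\frac{\theta}{b_i+\theta}.
\]
Set $U_i=\eta_iw_i(t)$ for ready nodes and $U_i=0$ for all others.
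\item[3)] \textbf{Select the pattern.} Find $s^*\in\Sc$ maximizing $\sum_{i\in s}U_i$.
\item[4)] \textbf{Send.} Each ready node in $s^*$ sends its first unsent unit.
\end{itemize}

These transmissions are legal. The packet at a ready node has been released, and all its earlier hops are complete. By (\ref{eq:route}), the node holds the packet.

\begin{Theorem}\label{thm:lag}
If the sessions have slack $\epsilon>0$, then for every node $v$ and slot $t$ the algorithm satisfies
\[
t-x_v(t)\le Z:=\frac1\theta\ln\frac{8N_\epsilon}{\theta}.
\]
\end{Theorem}

The proof is in Appendix~\ref{apx:lag} and rests on two observations. First, a blocked node waits for a node whose clock is at least $G$ further behind, so blocked nodes carry little of the total weight. Second, a maximum-weight pattern is nearly optimal in every ball of $H$. One decision therefore controls a separate Lyapunov function around each node.

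By Theorem~\ref{thm:lag}, every unit is completed within $Z+1$ of its due time. Together with Theorem~\ref{thm:time}(a), this gives
\[
L_k\le\frac1{\lambda_k}+\frac{CD_k}\epsilon+Gh_k+Z+1.
\]
Substituting (\ref{eq:par}) and using $1\le h_k\le D_k$ proves Theorem~\ref{thm:main}.

\section{Discussions}\label{sec:disc}

\subsection{Dependent Link Rates and Fading}
Reference \cite{YLD} also considers rates that depend on the pattern, and it mentions fading as an extension. Our method covers both, with a small allowance in the load.

Let the channel state $\omega(t)$ be i.i.d.\ on a finite set and known at the start of the slot. An action consists of a pattern $s$ and one outgoing link for each node in $s$. A selected link $e$ carries $r_e(s,\omega)\le\bar r_e$ units of information. Sessions use paths. Define the work of a hop on link $e$ as $p_e=\lceil1/\bar r_e\rceil+1$, and compute $D_k$ from these values. Let $\rho_e$ be $p_e$ times the packet rate on $e$. The rounding and the extra slot cover information wasted when a packet is decoded. They inflate the load by a factor of at most $1+2\bar r_e$, which is close to one on weak links.

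\begin{Theorem}\label{thm:fade}
Suppose that some stationary randomized rule offers each used link $e$ a mean information rate of at least $(\rho_e+\epsilon)\bar r_e$, where $\epsilon>0$. Then there is a policy with the following property. For every $z\ge0$, each packet of session $k$ is delivered within
\[
\frac1{\lambda_k}+\frac C\epsilon\Big(D_k+h_k\ln\frac1\epsilon+\ln N+z\Big)
\]
of its release with probability at least $1-e^{-z}$. If there is only one channel state, the bound holds surely with $z=0$.
\end{Theorem}

The proof is in Appendix~\ref{apx:fade}.

\subsection{Implementation}
Unlike backpressure, our policies need the session rates and route distributions in advance. They are centralized, and step 3) is a max-weight problem of the same form as in \cite{YLD}. The constant $C$ is large, and we have not tried to reduce it.

The timetable is computed in independent blocks of $M$ slots, where $M$ is of the order of the largest deadline in Theorem~\ref{thm:time}. Its signs can be found by the algorithm of \cite{GFLpoly}, which changes only $C$. For route probabilities with finite binary expansions, a block then takes a number of arithmetic operations polynomial in $M$ and the input size.

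When all routes are paths, hops on the same link have windows of equal length, so EDF never interleaves them. Each link then stores at most one partial packet, and each packet needs only one decoded copy. Assumptions A1 and A2 of \cite{YLD} are thus satisfied.

\section{Conclusions}\label{sec:conc}
We showed that a network with static weak links and known, paced traffic can operate near capacity while meeting a hard deadline for every packet. The deadline depends on the session's own rate and routes, on the slack, and on one additive logarithm of the local network size. The coefficients of the rate term, the transmission time and $\ln N$ are optimal in the worst case up to constants. It remains open whether the factor $\ln(1/\epsilon)$ on the hop count can be removed under interference, and whether a distributed policy can give the same guarantees.

\appendices

\section{Proof of Lemma~\ref{lem:cap}}\label{apx:cap}
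Consider a delivered packet. List the nodes that transmitted it before its delivery, in the order in which they first obtained it. Let $p_a$ count those transmissions of the $a$th node. A node decodes only from nodes that held the packet earlier, so (\ref{eq:route}) holds. It still holds if each $p_a$ is capped at $\lceil1/r_{\min}\rceil$, where $r_{\min}$ is the smallest positive rate. Hence only finitely many routes are needed.

The routes of the packets delivered by time $t$ place no more work on node $i$ than the number of slots before $t$ in which $i$ was active. Divide by $t$, and pass to a subsequence on which the frequencies of all routes and patterns converge. The limits satisfy (\ref{eq:slack}) with $\epsilon=0$.

For a single-parent policy, instead trace back from the destination through the parent of each node's first decoding. This gives a path. The first decodings at consecutive nodes $i,j$ are at least $\lceil1/r_{ij}\rceil$ slots apart, so the path has transmission time at most $L_k$.

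\section{Proof of Theorem~\ref{thm:time}}\label{apx:time}
The proof uses only that the hops of a route are at distinct servers. It does not use (\ref{eq:route}).

\subsection{Balancing Tools}
We use the following theorem of \cite{GFL}: any finite family of vectors $v_j$ with $\|v_j\|_2\le1$ admits signs with
\begin{align}\label{eq:komlos}
\Big\|\sum_j\pm v_j\Big\|_\infty\le\kappa,\qquad\kappa=3\sqrt{2\pi}.
\end{align}
Any absolute constant $\kappa\ge1$ would suffice, and \cite{KL} gives an elementary proof with $\kappa=36$. The next lemma follows by the standard rounding of binary digits \cite{LSV}.

\begin{Lemma}\label{lem:choice}
Let $X_1,\ldots,X_n$ be finitely supported random vectors with $\|X_j\|_2\le1$. There are vectors $v_j$ in the support of $X_j$ such that $\|\sum_j(v_j-\mathbb EX_j)\|_\infty\le2\kappa$.
\end{Lemma}
\begin{Proof}
Suppose that all probabilities are multiples of $2^{-b}$, where $b\ge1$. For each $j$, an even number of them are odd multiples. Pair up the corresponding vectors, and apply (\ref{eq:komlos}) to the differences within the pairs. Move mass $2^{-b}$ within each pair in the direction given by its sign. All probabilities become multiples of $2^{1-b}$, and each coordinate of $\sum_j\mathbb EX_j$ changes by at most $2\kappa2^{-b}$. Repeating down to $b=1$ gives total error at most $2\kappa$. General probabilities follow by approximation, since there are finitely many possible choices.
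\end{Proof}

A dyadic interval of scale $m$ has the form $J=[a2^m,(a+1)2^m)$ with $a$ an integer. We write $m(J)=m$, and $J^-,J^+$ for its left and right halves. For a signed measure $\phi$, put $\phi[J]=\phi(J^-)-\phi(J^+)$.

\begin{Lemma}\label{lem:haar}
Let $\phi$ have total variation one. Suppose that its density is piecewise constant, has at most three breakpoints, and is at most $2^{1-\ell}$ in absolute value. Then, for any integer $c$,
\[
\sum_J\Big(\phi[J]\big(\tfrac23\big)^{m(J)-c}\big(\tfrac87\big)^{|m(J)-\ell|}\Big)^2\le81\big(\tfrac49\big)^{\ell-c}.
\]
\end{Lemma}
\begin{Proof}
We have $\phi[J]=0$ unless $J$ has a breakpoint in its interior. Thus at most three terms are nonzero at each scale $m$. Also $|\phi[J]|\le\min\{1,2^{m+1-\ell}\}$. Considering $m\ge\ell$ and $m<\ell$ separately, the quantity being squared is at most $2(2/3)^{\ell-c}(6/7)^{|m-\ell|}$ in absolute value. Finally, $12\sum_{a\in\mathbb Z}(36/49)^{|a|}=12\cdot85/13<81$.
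\end{Proof}

\subsection{Classes, Segments and Offsets}
Let $A=41000\kappa$. For a hop $o=(i_o,p_o)$, define its {\it class} $c_o$ and two related quantities by
\[
c_o=\Big\lceil\log_2\frac{Ap_o}{\epsilon_{i_o}}\Big\rceil,\quad q_o=2^{c_o},\quad y_o=\frac{Ap_o}{\epsilon_{i_o}q_o}\le1 .
\]
Let $Q_k$ be the maximum of $\sum_{o\in P}q_o$ over the routes of session $k$. Then $Q_k\le2AT_k$.

Fix a route. At level $\ell\ge1$, give hop $o$ the charge $(4/9)^{\ell-c_o}$ if $c_o<\ell$, and zero otherwise. Scan the route, and place an {\it $\ell$-cut} after a hop whenever the charge since the last cut reaches one. The cuts divide the route into {\it $\ell$-segments} of charge less than two. The number of cuts is at most the total charge.

Let $g_o$ be the sum of $2^\ell$ over all levels at which a cut follows $o$. Then
\begin{align}\label{eq:gaps}
\sum_og_o\le\sum_o\sum_{\ell>c_o}2^\ell\big(\tfrac49\big)^{\ell-c_o}=8\sum_oq_o.
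\end{align}
Give the first hop $o$ the offset $\tau_o=q_o$. For consecutive hops $o,o'$, set
\begin{align}\label{eq:offset}
\tau_{o'}=\tau_o+2q_o+g_o+2q_{o'}+G.
\end{align}

Let $W_k$ be the least multiple of $1/\lambda_k$ that exceeds $Q_k$, so that $W_k\le Q_k+1/\lambda_k$. Define $\ell_k$ by $2^{\ell_k-1}<W_k\le2^{\ell_k}$. Every hop of session $k$ has $c_o<\ell_k$.

For packet $n$ of session $k$ and each hop $o$ of each of its possible routes, let $\mu_o$ be the uniform probability measure on
\[
[\,n/\lambda_k+\tau_o,\ n/\lambda_k+\tau_o+W_k).
\]
As $n$ varies, each point lies in at most $\lambda_kW_k$ of these intervals. The {\it fractional load} of node $i$ is the sum of $\xi_k(P)p_o\mu_o$ over all packets, routes and hops at $i$. Its density is therefore at most $\rho_i$.

By (\ref{eq:gaps}) and (\ref{eq:offset}), every hop satisfies
\begin{align}\label{eq:span}
\tau_o+W_k+2q_o\le1/\lambda_k+13Q_k+Gh_k.
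\end{align}
Let $M$ be the least power of two that is at least the right side for all $k$. Divide the packets into blocks according to which interval $[aM,(a+1)M)$ contains their release time. We round each block separately, translating it so that $a=0$. All its measures then lie in $[0,2M)$.

\subsection{Rounding One Block}
The vectors below have one coordinate for each triple $(i,c,J)$. Here $i$ is a node, $c$ is a class that occurs, and $J\subseteq R=[0,4M)$ is dyadic with $m(J)>c$.

{\it Choosing routes.} For each packet of session $k$ and each of its routes, form the vector whose coordinates $(i_o,c_o,J)$ are
\[
y_o\,\mu_o[J]\big(\tfrac23\big)^{m(J)-c_o},
\]
where $o$ ranges over the hops of the route. All other coordinates are zero. Different hops use disjoint coordinates because their nodes differ. By Lemma~\ref{lem:haar} with $\ell=\ell_k$, the squared norm is at most
\[
81\sum_o\big(\tfrac49\big)^{\ell_k-c_o}\le81\sum_oq_o2^{-\ell_k}\le81 .
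\]
Lemma~\ref{lem:choice}, applied with the distributions $\xi_k$, selects one route per packet with error at most $18\kappa$ in each coordinate.

{\it Halving.} Process the levels $\ell$ in decreasing order, starting from $\max_k\ell_k$. A selected hop $o$ of session $k$ is {\it active} if $c_o<\ell\le\ell_k$. Its current measure is then uniform on an interval of length $W_k2^{\ell-\ell_k}\in(2^{\ell-1},2^\ell]$. We will replace this interval by one of its halves.

Keeping the left half adds a signed measure $\phi_o$, and keeping the right half adds $-\phi_o$. This $\phi_o$ satisfies the hypotheses of Lemma~\ref{lem:haar}. For each $\ell$-segment of each packet, form the vector whose coordinates $(i_o,c_o,J)$ are
\[
y_o\,\phi_o[J]\big(\tfrac23\big)^{m(J)-c_o}\big(\tfrac87\big)^{|m(J)-\ell|},
\]
where $o$ ranges over the active hops of the segment. The segment has charge less than two, so the squared norm is at most $162<13^2$. By (\ref{eq:komlos}), there are signs for which every coordinate of the signed sum is at most $13\kappa$ in absolute value. All active hops of a segment keep the half indicated by its sign.

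{\it Windows.} After the last level, hop $o$ has a uniform measure $\hat\mu_o$ on an interval of length at most $q_o$. Let $u_o$ be the left endpoint of that interval. The window of $o$ starts at $q_o\lfloor u_o/q_o\rfloor$ and has length $2q_o$. It carries all the mass of $\hat\mu_o$ and lies in $(u_o-q_o,u_o+2q_o)$. This proves (c).

\subsection{Order of the Windows}
At level $\ell$, a left endpoint either stays fixed or moves right by at most $2^{\ell-1}$. Let $o,o'$ be consecutive hops. Hop $o$ can move without $o'$ moving equally only if an $\ell$-cut separates them or $\ell\le c_{o'}$. In total, $o$ therefore moves at most $g_o+q_{o'}$ further than $o'$. By (\ref{eq:offset}),
\[
u_{o'}-q_{o'}\ge u_o+2q_o+G,
\]
which is the required separation.

The first window starts after the release because its offset is $q_o$. Each endpoint moves by less than $W_k$ in total. Hence (\ref{eq:span}) and $Q_k\le2AT_k$ give the bound on the last window. This proves (a).

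\subsection{Load in an Interval}
For one block, let $\nu_{i,c}$ be the sum of $y_o\hat\mu_o$ over the selected hops of class $c$ at node $i$, minus the sum of $\xi_k(P)y_o\mu_o$ over all possible such hops. Since $\sum_{\ell\in\mathbb Z}(7/8)^{|m-\ell|}=15$, adding the errors of all steps gives
\begin{align}\label{eq:coef}
|\nu_{i,c}[J]|\le(18+13\cdot15)\,\kappa\big(\tfrac32\big)^{m(J)-c}
\end{align}
for every coordinate $(i,c,J)$. The numerical factor is $213$.

Let $J\subseteq R$ have scale $m$, where $2^c\le2^m\le M$. Let $J=J_0\subset J_1\subset\cdots\subset R$ be its dyadic ancestors. Writing $\nu=\nu_{i,c}$, we have
\[
\nu(J_{a-1})=\tfrac12\nu(J_a)\pm\tfrac12\nu[J_a].
\]
Also $\nu(R)=\nu[R]$, because the right half of $R$ has no mass. Therefore (\ref{eq:coef}) yields
\[
|\nu(J)|\le\sum_{a\ge1}2^{1-a}|\nu[J_a]|\le1278\,\kappa\big(\tfrac32\big)^{m-c}.
\]
A hop of class $c$ at node $i$ has work $p_o=y_o\epsilon_i2^c/A$. The error in work on $J$, summed over the classes $c\le m$, is thus at most
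\[
\frac{1278\kappa\epsilon_i}{A}\,2^m\sum_{c\le m}\big(\tfrac34\big)^{m-c}\le\frac{\epsilon_i}8|J|.
\]

A dyadic interval of length at most $M$ receives mass from at most two blocks. Combining their errors with the bound on the fractional load gives, over all blocks,
\begin{align}\label{eq:dyadic}
\sum_{o\text{ at }i:\ q_o\le|J|}p_o\hat\mu_o(J)\le(\rho_i+\epsilon_i/4)|J|.
\end{align}

Finally, partition an interval $I$ with integer endpoints into maximal dyadic intervals of length at most $M$. A window inside $I$ is the union of two dyadic intervals of length $q_o\le M$. Each of these lies in a part $J$ with $|J|\ge q_o$. The entire work of that hop is therefore counted when (\ref{eq:dyadic}) is summed over the parts. This proves (b).

\section{Proof of Theorem~\ref{thm:lag}}\label{apx:lag}
Fix a node $v$. Let $\sigma=1-\theta/4=1-\epsilon/16$ and $f_i=\sigma^{\dist(v,i)}$, so that $\sum_if_i\le N_\epsilon$. Define the Lyapunov function
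\[
\Psi(t)=\sum_if_iw_i(t).
\]
We omit the argument $t$ when convenient, and we use $\theta\le1/4$.

\begin{Lemma}\label{lem:ready}
In every slot, $\sum_{i\text{ ready}}f_iw_i\ge\sigma\Psi-N_\epsilon$.
\end{Lemma}
\begin{Proof}
Early nodes have $w_i<1$, so they contribute at most $N_\epsilon$ to $\Psi$.

Map each blocked node $i$ to the last unit of the hop immediately preceding the one it is waiting to send. This unit is unsent, and its due time is at most $x_i-G$. The map is injective because a hop has at most one successor. If the unit belongs to node $j$, then H2 gives $f_i\le f_j/\sigma$.

The successive unsent units of $j$ have due times at least $x_j,x_j+1,x_j+2,\ldots$. Hence
\begin{align*}
\sum_{i\text{ blocked}}f_iw_i&\le\frac{e^{-\theta G}}{\sigma(1-e^{-\theta})}\sum_jf_jw_j\\
&\le\frac2\theta e^{-\theta G}\Psi=\frac\theta4\Psi .
\end{align*}
Subtracting both contributions from $\Psi$ proves the claim.
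\end{Proof}

\begin{Lemma}\label{lem:local}
The selected pattern satisfies
\[
\sum_{i\in s^*}f_iU_i\ge\sigma\theta(1+\theta)\sum_{i\text{ ready}}f_iw_i.
\]
\end{Lemma}
\begin{Proof}
Let $\Bc_r$ be the ball of radius $r$ around $v$. For any $s\in\Sc$, property H1 shows that $(s^*\setminus\Bc_{r+1})\cup(s\cap\Bc_r)$ is a pattern. By the optimality of $s^*$,
\[
\sum_{i\in s^*\cap\Bc_{r+1}}U_i\ge\sum_{i\in s\cap\Bc_r}U_i.
\]
Multiply by $(1-\sigma)\sigma^r$ and sum over $r\ge0$. A node of $s^*$ receives a coefficient of at most $f_i/\sigma$ on the left. A node of $s$ receives exactly $f_i$ on the right. Averaging over $s$ with the distribution $\pi$ in (\ref{eq:slack}) gives
\[
\sum_{i\in s^*}f_iU_i\ge\sigma\sum_{i\text{ ready}}(\rho_i+\epsilon)\eta_if_iw_i.
\]
Since $\rho_i+\epsilon=b_i+2\theta$ and $b_i+\theta\le1$, we have $(\rho_i+\epsilon)\eta_i\ge\theta(1+\theta)$.
\end{Proof}

When node $i$ sends a unit, its clock advances by at least $1/b_i$. The inequality $e^{-z}\le1/(1+z)$ for $z\ge0$ gives $e^{-\theta/b_i}\le1-\eta_i$. Thus
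\[
\Psi(t+1)\le e^\theta\Big(\Psi(t)-\sum_{i\in s^*}f_iU_i\Big).
\]
Apply Lemmas~\ref{lem:ready} and \ref{lem:local}, and note that $\sigma^2(1+\theta)\ge1+\theta/4$. We obtain
\begin{align}
\Psi(t+1)&\le e^\theta\big((1-\theta-\tfrac{\theta^2}4)\Psi(t)+\theta(1+\theta)N_\epsilon\big)\nonumber\\
&\le(1-\tfrac{\theta^2}4)\Psi(t)+2\theta N_\epsilon.\label{eq:drift}
\end{align}
The second line uses $e^\theta(1-\theta)\le1$ and $e^\theta(1+\theta)\le2$.

Due times are nonnegative, so $\Psi(0)\le N_\epsilon$. By induction, $\Psi(t)\le8N_\epsilon/\theta$ for all $t$. Since $f_v=1$, the same bound holds for $w_v(t)$, and the theorem follows.

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}
In all three constructions the links are reciprocal, and unlisted links have rate zero.

\subsection{The Rate Term}
Take an interference-free star with $n$ leaves and links of rate one. The center has a session of rate $(1-\epsilon)/n$ to each leaf, so the slack is $\epsilon$. It releases $n$ packets at time zero, and one of them is not delivered before time $n$. Hence
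\[
n\le\alpha n/(1-\epsilon)+\beta+\gamma\ln(n+1)+\zeta.
\]
Letting $n\to\infty$ gives $\alpha\ge1-\epsilon$.

\subsection{The Transmission Time}
Take an interference-free line $v_1,\ldots,v_{h+1}$ with links of rate $1/p$, where $p\ge4$ is an integer. A long session of rate $\epsilon/p$ runs from $v_1$ to $v_{h+1}$. Each $v_a$ with $a\le h$ also has a short session of rate $1-2\epsilon$ to a private leaf, over a link of rate one. Each transmitter has load $1-\epsilon$, and $N=2h+1$.

For fixed $h$ and large $p$, the guarantee (\ref{eq:lower}) gives every short session latency at most $p/4$. Follow one long packet. Let $t_a$ be the first time that $v_a$ holds it, and let $\Delta=t_{a+1}-t_a$.

The network is a tree, so $v_{a+1}$ first decodes this packet entirely from $v_a$. This takes at least $p$ slots of $[t_a,t_{a+1})$. In the same interval, $v_a$ must send all its short packets released in $[t_a,t_{a+1}-p/4]$. Therefore
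\[
\Delta\ge p+(1-2\epsilon)(\Delta-p/4)-1,
\]
which implies $\Delta\ge p/(4\epsilon)$. Summing over the hops gives
\[
\frac{hp}{4\epsilon}\le\frac{\alpha p}\epsilon+\beta hp+\gamma\ln(2h+1)+\zeta h.
\]
Divide by $hp$, let $p\to\infty$, and then let $h\to\infty$. We obtain $\beta\ge1/(4\epsilon)$.

\subsection{The Network Size}
We use a random construction in the spirit of \cite{KY}. Let $T$ be a large integer and $n=\lceil e^{71\epsilon^2T}\rceil$. Join $n$ sources to one sink by links of rate one, and give each source a session of rate $1/2-\epsilon$.

Draw $T^2$ sets of sources, placing each source in each set independently with probability $1/2+\epsilon$. Let $\Sc$ consist of all subsets of these sets. By Hoeffding's inequality, the probability that some source lies in fewer than half of the sets is at most $ne^{-2\epsilon^2T^2}$, which tends to zero. Outside this event, the uniform distribution on the sets certifies slack $\epsilon$.

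Fix a sequence of $T$ set indices, with repetitions allowed. Call a source {\it starved} if it belongs to at most $(1/2-2\epsilon)T$ terms of the sequence. Choose $T$ distinct indices that include all those in the sequence. For one source, let $\mathbb P$ be the law of its memberships in these $T$ sets. Let $\mathbb P'$ be the law in which each membership has probability $1/2-3\epsilon$ instead. By Markov's inequality,
\[
\mathbb P'(\text{starved})\ge1-\frac{1/2-3\epsilon}{1/2-2\epsilon}\ge2\epsilon.
\]

Under $\mathbb P'$, the variable $\ln(d\mathbb P'/d\mathbb P)$ is a sum of $T$ i.i.d.\ terms. Their mean is a relative entropy, which is at most the chi-square divergence $16\epsilon^2/(1/4-\epsilon^2)<69\epsilon^2$. For large $T$, the sum therefore exceeds $70\epsilon^2T$ with probability at most $\epsilon$. It follows that
\[
\mathbb P(\text{starved})\ge\epsilon e^{-70\epsilon^2T}.
\]
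The sources are independent. The probability that some sequence starves no source is thus at most $T^{2T}\exp(-\epsilon e^{\epsilon^2T})$, which also tends to zero.

For all large $T$, there is consequently an instance with slack $\epsilon$ in which every sequence starves a source. Under any policy, some source transmits at most $(1/2-2\epsilon)T$ times in the first $T$ slots. One of its packets with index at most $(1/2-2\epsilon)T$ is then undelivered at time $T$. That packet was released by time $(1-2\epsilon)T$.

Since $\ln N\le72\epsilon^2T$ for large $T$, its session has latency at least $2\epsilon T\ge(\ln N)/(36\epsilon)$. The other terms of (\ref{eq:lower}) stay bounded as $T\to\infty$. Hence $\gamma\ge1/(36\epsilon)$.

\section{Proof of Theorem~\ref{thm:fade}}\label{apx:fade}
Build the virtual system of Section~\ref{sec:track} with the used links as servers. There are at most $N^2$ of them, and the hypothesis implies $\rho_e+\epsilon\le1$. All windows on link $e$ have the same length. EDF therefore gives each hop $p_e$ consecutive instants $\tau,\ldots,\tau+(p_e-1)/b_e$.

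Suppose that the first unfinished hop on $e$ has first instant $\tau$, and that its receiver has accumulated information $Y<1$. Define the clock by
\[
x_e=\tau+\frac{Y}{\bar r_eb_e}.
\]
By the choice of $p_e$, this is smaller than the last instant of the hop. Define early, blocked and ready links, and the quantities $w_e$ and $\eta_e$, as before.

When a ready link carries information $a_e\bar r_e$, where $a_e\in[0,1]$, its clock advances by at least $a_e/b_e$. This remains true if the packet is decoded, since the clock then jumps to at least $\tau+p_e/b_e$. By convexity, $e^{-\theta a_e/b_e}\le1-a_e\eta_e$.

In each slot, select the action that maximizes $\sum_{e\text{ ready}}a_e\eta_ew_e$. By comparison with the stationary rule, the conditional mean of this maximum given the past is at least $\theta(1+\theta)\sum_{e\text{ ready}}w_e$.

Let $\Psi=\sum_ew_e$. The last instants of the unfinished hops on a link are at least one apart, and none precedes its clock. Hence the proof of Lemma~\ref{lem:ready} applies with all $f_e=1$ and with $N^2$ in place of $N_\epsilon$. Inequality (\ref{eq:drift}) then holds in conditional expectation, and so $\mathbb E\Psi(t)\le8N^2/\theta$. With one channel state, this bound holds surely.

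Suppose that the last window of a packet ends at $t_1$. If the packet is undelivered at an integer time $t$, the clock of its last link is at most $t_1$, and so $\Psi(t)\ge e^{\theta(t-t_1)}$. By Markov's inequality, this has probability at most $8N^2\theta^{-1}e^{-\theta(t-t_1)}$. With one channel state, it is impossible once this quantity is below one. The theorem now follows from the bound on $t_1$ in Theorem~\ref{thm:time}(a).

\end{document}
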